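\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cube}{\mathrm{cube}}

\title{Probabilistic Smoothing with Ratio-Divergent Transforms:\\ A Short Proof of Global Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amplifying an objective before smoothing it drives the stationary points of the surrogate toward the global maximizer.
Jang et al.\ (2026) formulated this localization theorem for general product kernels and transforms.
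Their argument splits the gradient into two integrals and estimates each.
We obtain the same conclusion from one application of Fatou's lemma: after rescaling, the integrand of the gradient is bounded below everywhere and tends to $+\infty$ on an open set.
No auxiliary lemma is needed and no kernel integral is evaluated.
The printed statement omits three conditions on which its proof relies, and it is false without them.
We make them explicit and show that, within the original framework, our proof covers every kernel and transform for which the guarantee is true.
\end{abstract}

\section{Introduction}

Gradient ascent on a multimodal function may stop at a local maximizer far from the global one.
A common remedy is to climb a smoothed version of the function.
Smoothing displaces the maximizer, however, so homotopy methods shrink the smoothing scale as they run \citep{blake1987,hazan2016,iwakiri2022}.

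\citet{xu2025power} showed that the scale can stay fixed if the objective $f$ is first replaced by $f^{\theta}$ or $e^{\theta f}$.
For large $\theta$, the partial derivatives of the Gaussian surrogate then point toward a small cube around the global maximizer.
The main theorem of \citet[Theorem~4.2]{jang2026} extends this sign property to symmetric unimodal product kernels and general transforms $g(\theta,\cdot)$.
It is the result that turns the stationarity bounds for their method, ProMoT, into a global guarantee.

Their proof uses two nested cubes and two levels of $f$.
It bounds the contribution from outside the larger cube from above.
It bounds the contribution of the smaller cube from below, by factoring an integral and applying a separate non-degeneracy theorem to the factors.

We observe that the two contributions need not be estimated.
Divide the weight $g(\theta,f(\bx))$ by $g(\theta,b)$, where $b$ is slightly below the maximum of $f$.
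Every point that pulls in the wrong direction then has weight at most one, while near the maximizer the weight tends to infinity.
Fatou's lemma turns these two pointwise facts into the theorem.
Table~\ref{tab:proofs} compares the arguments.

\begin{table}[t]
\centering
\caption{Routes to the localization theorem. The second is described in Section~\ref{sec:related}.}
\label{tab:proofs}
\smallskip
{\small
\begin{tabular}{llp{0.46\linewidth}}
\toprule
Argument & Kernel on $(0,\infty)$ & Ingredients \\
\midrule
\citet{jang2026} & strictly decreasing & Non-degeneracy theorem (two lemmas), two cubes, two levels, an upper and a lower integral estimate \\[2pt]
Weak convergence & $p'<0$ everywhere & Concentration theorem for the normalized weights, then a limit uniform in $\bmu$ \\
\midrule
This paper & strictly decreasing & One level, a convergent subsequence, Fatou's lemma \\
\bottomrule
\end{tabular}}
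\end{table}

The statement itself needs a correction.
The original proof uses three conditions that the printed theorem does not list: the maximizer has no distant rival, the kernel decreases strictly, and the ratios $g(\theta,a)/g(\theta,b)$ grow without bound.
None of them can be dropped, so the theorem we prove is the one with these conditions stated.
This paper contributes the following:
\begin{itemize}
\item A short, self-contained proof of the localization theorem with its conclusion unchanged (Theorem~\ref{thm:main}). It does not use the original hypotheses on Fisher information, on second derivatives of the kernel, or on monotonicity in $\theta$.
\item A counterexample to the printed statement, built from a kernel and a transform that the original paper lists as admissible (Section~\ref{sec:example}).
\item A converse, which shows that our corrections to the kernel and transform conditions are necessary as well as sufficient (Theorem~\ref{thm:converse}).
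\end{itemize}

\section{Related Work}\label{sec:related}

\paragraph{Amplified smoothing.}
The first theorem of the type considered here is due to \citet{xu2025power}, for Gaussian kernels and a unique maximizer.
Gaussian versions for unbounded domains and for stochastic objectives appear in \citet[Theorem~3]{xu2025homotopy} and \citet[Theorem~2]{xu2026progressive}.
The latter paper also introduces an inner radius and two levels (its Lemma~4).
\citet{jang2026} introduced the general setting that we adopt, and theirs is the closest work.
\citet{yi2026} obtain quantitative convexity and bias bounds for Gaussian smoothing, assuming local strong convexity and a tail bound.

\paragraph{Laplace's method.}
Behind all these results is the classical fact that probability measures proportional to $e^{\theta f}$ concentrate at the maximizer \citep{pincus1968,hwang1980,cerreia2019}.
This suggests another route: prove concentration for the weights $g(\theta,f)$, and deduce that the normalized gradient converges, locally uniformly, to the gradient of a kernel centered at the maximizer.
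That route moves the main estimate into the concentration theorem.
It also gives no sign where the derivative of the kernel vanishes.
Smooth strictly decreasing kernels can have such points, as $p(z)\propto\exp(-(z^{2}-1)^{3})$ does at $z=1$.

\paragraph{Position of this paper.}
Comparing the weights with a level just below the maximum is the idea of Laplace's method.
Combining it with the sign of the kernel derivative is due to \citet{xu2025power} and \citet{jang2026}.
Applying Fatou's lemma along a convergent subsequence is a standard device in the calculus of variations.
Our contribution is to see that this device replaces all the integral estimates in the localization proof, and to identify the exact hypotheses.
Our proofs use no result from the papers above.

\section{Probabilistic Smoothing with Ratio-Divergent Transforms}

We keep the notation of \citet{jang2026}.
The domain $\cS\subset\R^{d}$ is compact.
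The objective $f:\cS\to J$ is continuous, where $J\subset\R$ is an interval of positive length, and $\bx^{*}$ is a point at which $f$ is largest.
Given a density $p$ on $\R$, a scale $\sigma>0$ and transforms $g(\theta,\cdot)$ on $J$ indexed by $\theta>0$, the surrogate is
\begin{equation}\label{eq:G}
G_{\theta,\sigma}(\bmu):=\int_{\cS}g(\theta,f(\bx))\,\mathbf{p}_{\bmu,\sigma}(\bx)\,d\bx,
\qquad
\mathbf{p}_{\bmu,\sigma}(\bx):=\sigma^{-d}\prod_{j=1}^{d}p\Big(\frac{x_{j}-\mu_{j}}{\sigma}\Big).
\end{equation}
We write $\cube(\bx^{*};\delta):=\{\bx:\|\bx-\bx^{*}\|_{\infty}\le\delta\}$.

The printed hypotheses of \citet[Assumptions~4.1--4.4]{jang2026} are as follows.
The kernel is $C^{2}$, even and nonincreasing on $(0,\infty)$, with $\int(p')^{2}/p$ and $\int|p''|$ finite.
The transform is strictly increasing in $y$, and their Appendix~A counts nonnegativity as part of this assumption.
Finally, the transform is \emph{ratio-monotone}: $g(\theta,a)/g(\theta,b)$ increases strictly with $\theta$ when $a>b>0$.

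\subsection{A Motivating Example: Increasing but Bounded Ratios}\label{sec:example}

An increasing ratio may stay bounded, and then localization can fail.
Take $d=\sigma=1$, the standard Gaussian density $p$, and the softplus transform $g(\theta,y)=\log(1+e^{\theta y})$.
This pair meets all the printed hypotheses (see Appendix~\ref{app:transforms} for the ratios). Let
\[
\cS=[-1,\,0.3],\qquad f(x)=1+e^{-(x-0.2)^{2}},\qquad x^{*}=0.2,\qquad \delta=0.1 .
\]
Since $1\le f\le2$ and $1+e^{2\theta}\le(1+e^{\theta})^{2}$, the weight $g(\theta,f(x))$ lies between $g(\theta,1)$ and $2g(\theta,1)$.
Hence, for every $\theta>0$,
\[
G_{\theta,1}'(0)=\int_{-1}^{0.3}g(\theta,f(x))\,x\,p(x)\,dx
\le\frac{g(\theta,1)}{\sqrt{2\pi}}\Big[2\big(1-e^{-0.045}\big)-\big(1-e^{-0.5}\big)\Big]<0,
\]
the bracket being less than $0.09-0.39$.
But $0<x^{*}-\delta$, so the printed theorem asserts $G'_{\theta,1}(0)>0$ for large $\theta$.

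\section{Localization Analysis}

We state the hypotheses, then the theorem, and then its converse.

\paragraph{Assumption on the Kernel}
\begin{assumption}[Symmetry and Strict Unimodality]\label{asm:p}
The density $p$ is $C^{1}$, even, and strictly decreasing on $(0,\infty)$.
\end{assumption}
Such a density is positive everywhere.
Its derivative may have zeros, but by the mean value theorem it takes a negative value in every open subinterval of $(0,\infty)$.
The Gaussian, logistic, Student-$t$, hyperbolic secant and generalized Gaussian (exponent $\beta>1$) kernels all qualify.
\citet{jang2026} invoke strict decrease in their Lemma~B.2 and again at the end of their Appendix~B.2.

\paragraph{Assumptions on the Transform}
\begin{assumption}[Monotonicity]\label{asm:mono}
Each $g(\theta,\cdot)$ is nonnegative and strictly increasing on $J$.
\end{assumption}
In particular, $g(\theta,b)>0$ for every $b\in J$ with $b>\inf J$.
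\begin{assumption}[Ratio-Divergence]\label{asm:div}
If $a,b\in J$ and $a>b>\inf J$, then $g(\theta,a)/g(\theta,b)\to\infty$ as $\theta\to\infty$.
\end{assumption}
The original proof needs divergence at the step where $\theta$ is chosen to make such a ratio exceed a given constant.
Appendix~\ref{app:transforms} verifies it for every transform proposed by \citet{jang2026}, except softplus at positive levels.

\subsection{Invariance of the Global Optimum}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:p}--\ref{asm:div} hold, and let $\bx^{*}$ be the unique global maximizer of $f$.
Let $\sigma,M,\delta>0$ with $\cube(\bx^{*};\delta)\subset\cS$.
Then there is $\theta_{\delta,\sigma,M}>0$ such that, for all $\theta>\theta_{\delta,\sigma,M}$, all $\|\bmu\|_{\infty}<M$ and all $i\in\{1,\dots,d\}$,
\[
\frac{\partial G_{\theta,\sigma}(\bmu)}{\partial\mu_{i}}>0\quad\text{if }\mu_{i}<x_{i}^{*}-\delta,
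\qquad\qquad
\frac{\partial G_{\theta,\sigma}(\bmu)}{\partial\mu_{i}}<0\quad\text{if }\mu_{i}>x_{i}^{*}+\delta .
\]
\end{theorem}
\begin{remark}
Appendix~\ref{app:main} contains the whole proof.
The conclusion is exactly that of \citet[Theorem~4.2]{jang2026}, including the uniformity in $\bmu$.
Our argument is by contradiction and gives no numerical value for the threshold.
The original statement, and its use in their Corollary~4.7, require only that a threshold exist.
\end{remark}

\begin{corollary}\label{cor:global}
In the setting of Theorem~\ref{thm:main}, $G_{\theta,\sigma}$ attains its maximum over $\R^{d}$ for every $\theta>0$.
For all large $\theta$, every stationary point in $\R^{d}$, and hence every maximizer, lies in $\cube(\bx^{*};\delta)$.
\end{corollary}
This is proved in Appendix~\ref{app:global}.
The first assertion corresponds to \citet[Theorem~4.3]{jang2026}.
The second removes the restriction $\|\bmu\|_{\infty}<M$ in the way \citet{xu2025power} did for Gaussian kernels.

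\subsection{Necessity of the Assumptions}

Uniqueness cannot be dropped from Theorem~\ref{thm:main}.
If $f$ had two interior maximizers, applying the conclusion to each, with $\delta$ small and $M$ large, would give opposite signs to one partial derivative at their midpoint.
The other two corrections are forced in the following exact sense.

\begin{theorem}\label{thm:converse}
Fix $d$, $\sigma$ and $M$.
Let $p$ be an even $C^{1}$ density that is nonincreasing on $(0,\infty)$, and let $g$ satisfy Assumption~\ref{asm:mono}.
The following are equivalent.
\begin{enumerate}
\item[(i)] The conclusion of Theorem~\ref{thm:main} holds for every compact $\cS$, every continuous $f:\cS\to J$ with a unique maximizer $\bx^{*}$, and every $\delta>0$ with $\cube(\bx^{*};\delta)\subset\cS$.
\item[(ii)] Assumptions~\ref{asm:p} and~\ref{asm:div} hold.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:converse} gives the proof.
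Every kernel and transform admitted by \citet{jang2026} satisfies the standing hypotheses of Theorem~\ref{thm:converse}.
Thus, for each such pair, either Theorem~\ref{thm:main} proves their guarantee or the guarantee is false.

\section{Conclusion}

Global localization for amplified smoothing follows from the sign of the kernel derivative and Fatou's lemma.
Among symmetric unimodal $C^{1}$ kernels and nonnegative strictly increasing transforms, it holds precisely when the kernel decreases strictly and the level ratios diverge.
The variance and iteration bounds of \citet{jang2026} are separate results, which we have not revisited.

\section*{Impact Statement}

This work is theoretical.
Its one practical implication is that softplus, applied to a positive objective, does not carry the localization guarantee.

\begin{thebibliography}{11}

\bibitem[Blake and Zisserman(1987)]{blake1987}
A.~Blake and A.~Zisserman.
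\emph{Visual Reconstruction}. MIT Press, 1987.

\bibitem[Cerreia-Vioglio et~al.(2019)]{cerreia2019}
S.~Cerreia-Vioglio, F.~Maccheroni, and M.~Marinacci.
A characterization of probabilities with full support and the Laplace method.
\emph{Journal of Optimization Theory and Applications}, 2019.

\bibitem[Hazan et~al.(2016)]{hazan2016}
E.~Hazan, K.~Y. Levy, and S.~Shalev-Shwartz.
On graduated optimization for stochastic non-convex problems.
In \emph{ICML}, 2016.

\bibitem[Hwang(1980)]{hwang1980}
C.-R. Hwang.
Laplace's method revisited: weak convergence of probability measures.
\emph{Annals of Probability}, 8(6):1177--1182, 1980.

\bibitem[Iwakiri et~al.(2022)]{iwakiri2022}
H.~Iwakiri, Y.~Wang, S.~Ito, and A.~Takeda.
Single loop Gaussian homotopy method for non-convex optimization.
In \emph{NeurIPS}, 2022.

\bibitem[Jang et~al.(2026)]{jang2026}
K.~Jang, T.~Cho, J.~Zhang, P.~Xu, and K.~Lee.
Probabilistic smoothing with ratio-monotone transforms for global optimization.
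arXiv:2605.27316, 2026.

\bibitem[Pincus(1968)]{pincus1968}
M.~Pincus.
A closed form solution of certain programming problems.
\emph{Operations Research}, 16(3):690--694, 1968.

\bibitem[Xu(2025a)]{xu2025power}
C.~Xu.
Global optimization with a power-transformed objective and Gaussian smoothing.
In \emph{ICML}, 2025. arXiv:2412.05204.

\bibitem[Xu(2025b)]{xu2025homotopy}
C.~Xu.
Power homotopy for zeroth-order non-convex optimizations.
arXiv:2511.13592, 2025.

\bibitem[Xu(2026)]{xu2026progressive}
C.~Xu.
Progressive power homotopy for non-convex optimization.
arXiv:2601.15915, 2026.

\bibitem[Yi et~al.(2026)]{yi2026}
Z.~Yi, C.~Pan, G.~Shi, and G.~Qu.
Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing.
arXiv:2605.16520, 2026.

\end{thebibliography}

\appendix

\section{Verification of the Transform Assumptions}\label{app:transforms}

\paragraph{Ratio-divergent families.}
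Each transform below is nonnegative and strictly increasing on the stated interval, where $\alpha>0$ and $\beta\ge0$.
For $a>b>\inf J$, the last column tends to infinity with $\theta$.
The fourth row is the transform used in the benchmark and attack experiments of \citet{jang2026}.
\begin{center}
\begin{tabular}{lll}
\toprule
$g(\theta,y)$ & $J$ & Lower bound on $g(\theta,a)/g(\theta,b)$\\
\midrule
$(y+c)^{\theta}$ & $[-c,\infty)$ & $\big((a+c)/(b+c)\big)^{\theta}$\\
$e^{\theta y}$ & $\R$ & $e^{\theta(a-b)}$\\
$e^{\theta y^{\alpha}}$ & $[0,\infty)$ & $e^{\theta(a^{\alpha}-b^{\alpha})}$\\
$(y+c)^{\beta}e^{\theta y}$ & $(-c,\infty)$ & $e^{\theta(a-b)}$\\
$\sinh(\theta(y+c))$ & $[-c,\infty)$ & $e^{\theta(a-b)}$\\
$(1+e^{-\alpha y})^{-\theta}$ & $\R$ & $\big((1+e^{-\alpha b})/(1+e^{-\alpha a})\big)^{\theta}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Softplus.}
Let $s(t)=\log(1+e^{t})$ and $a>b>0$.
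The ratio $s(\theta a)/s(\theta b)$ tends to $a/b$, so it does not diverge.
It is nevertheless strictly increasing.
Indeed, on $(0,\infty)$ the function $h(t)=s(t)-ts'(t)$ is positive, because $s(t)>t>ts'(t)$, and strictly decreasing, because $h'(t)=-ts''(t)<0$.
Hence $E(t):=ts'(t)/s(t)=1-h(t)/s(t)$ is strictly increasing there, and
\[
\frac{d}{d\theta}\log\frac{s(\theta a)}{s(\theta b)}=\frac{E(\theta a)-E(\theta b)}{\theta}>0 .
\]

\section{Proofs of the Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
It suffices to prove the first inequality for one fixed $i$.
The second follows by the reflection $\bx\mapsto-\bx$, and we then take the largest of the $2d$ thresholds.

By compactness and the uniqueness of $\bx^{*}$, there is a level $b$ with
\[
\max\{f(\bx):\bx\in\cS,\ \|\bx-\bx^{*}\|_{\infty}\ge\delta\}<b<f(\bx^{*}).
\]
Put $r_{\theta}(\bx):=g(\theta,f(\bx))/g(\theta,b)\ge0$ and
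\[
k(\bmu,\bx):=\frac{\partial\mathbf{p}_{\bmu,\sigma}(\bx)}{\partial\mu_{i}}
=-\sigma^{-d-1}\,p'\Big(\frac{x_{i}-\mu_{i}}{\sigma}\Big)\prod_{j\ne i}p\Big(\frac{x_{j}-\mu_{j}}{\sigma}\Big).
\]
The function $k$ is continuous, and $k\ge0$ when $x_{i}\ge\mu_{i}$.
Each $r_{\theta}$ is bounded and measurable on the compact set $\cS$, so we may differentiate \eqref{eq:G} under the integral:
\begin{equation}\label{eq:grad}
\frac{1}{g(\theta,b)}\,\frac{\partial G_{\theta,\sigma}(\bmu)}{\partial\mu_{i}}=\int_{\cS}r_{\theta}(\bx)\,k(\bmu,\bx)\,d\bx .
\end{equation}

Suppose that no threshold exists.
Then there are $\theta_{n}\to\infty$ and $\bmu^{n}\in[-M,M]^{d}$ with $\mu^{n}_{i}<x_{i}^{*}-\delta$ such that $\varphi_{n}:=r_{\theta_{n}}\,k(\bmu^{n},\cdot)$ satisfies $\int_{\cS}\varphi_{n}\le0$.
After passing to a subsequence, $\bmu^{n}\to\bar{\bmu}$, where $\bar\mu_{i}\le x_{i}^{*}-\delta$.

\smallskip\noindent\textit{(1) The $\varphi_{n}$ are uniformly bounded below.}
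If $\varphi_{n}(\bx)<0$, then $x_{i}<\mu_{i}^{n}<x_{i}^{*}-\delta$, so $f(\bx)\le b$ and $r_{\theta_{n}}(\bx)\le1$.
Hence $\varphi_{n}\ge-C$ on $\cS$, where $C$ is the maximum of $|k|$ on $[-M,M]^{d}\times\cS$.

\smallskip\noindent\textit{(2) The $\varphi_{n}$ tend to $+\infty$ on a nonempty open set.}
Take an open ball $B\subset\cS$ around $\bx^{*}$ on which $f>b$ and $x_{i}>\bar\mu_{i}$.
The open set $U:=\{\bx\in B:k(\bar{\bmu},\bx)>0\}$ is nonempty, because $p>0$ and $p'$ takes a negative value in every open subinterval of $(0,\infty)$.
For $\bx\in U$ we have $k(\bmu^{n},\bx)\to k(\bar{\bmu},\bx)>0$, and $r_{\theta_{n}}(\bx)\to\infty$ by Assumption~\ref{asm:div}.

\smallskip
Fatou's lemma, applied to the nonnegative functions $\varphi_{n}+C$, now gives
\[
C\,\mathrm{vol}(\cS)\;\ge\;\liminf_{n\to\infty}\int_{\cS}(\varphi_{n}+C)\;\ge\;\int_{U}\liminf_{n\to\infty}\,(\varphi_{n}+C)\;=\;\infty,
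\]
a contradiction.
\end{proof}

\begin{remark}
Uniqueness and Assumption~\ref{asm:div} are needed only in a weak form.
It is enough to have levels $b<a<f(\bx^{*})$ in $J$ such that $f\le b$ on $\cS\setminus\cube(\bx^{*};\delta)$, $g(\theta,b)>0$, and $g(\theta,a)/g(\theta,b)\to\infty$.
One simply chooses $B$ so that $f>a$ on it.
This includes the levels $b=V_{\delta}$ and $a=D_{\delta}$ of the original argument.
The proof is also unchanged if each coordinate has its own scale $\sigma_{j}$.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:global}}\label{app:global}

\begin{proof}
Choose $M>\max_{\bx\in\cS}\|\bx\|_{\infty}$ and let $\theta>0$.
If $\mu_{i}\le-M$, then $x_{i}>\mu_{i}$ on all of $\cS$.
The integrand in \eqref{eq:grad} is then nonnegative, and it is positive on a nonempty open set as in step~(2) above.
So $\partial G_{\theta,\sigma}/\partial\mu_{i}>0$ when $\mu_{i}\le-M$, and by reflection $\partial G_{\theta,\sigma}/\partial\mu_{i}<0$ when $\mu_{i}\ge M$.

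Clipping the coordinates of $\bmu$ to $[-M,M]$, one at a time, therefore never decreases $G_{\theta,\sigma}$.
Thus the maximum of this continuous function over $[-M,M]^{d}$ is global.
Moreover, every stationary point has $\|\bmu\|_{\infty}<M$, and for $\theta>\theta_{\delta,\sigma,M}$ Theorem~\ref{thm:main} places it in $\cube(\bx^{*};\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\begin{proof}
Theorem~\ref{thm:main} shows that (ii) implies (i).
Suppose that (ii) fails.
We construct a problem with $x_{1}^{*}-\delta>0$ for which $\partial G_{\theta,\sigma}(\mathbf{0})/\partial\mu_{1}\le0$ for arbitrarily large $\theta$.
Let $k$ be as in Appendix~\ref{app:main} with $i=1$, and let $\mathbf{e}_{1}$ be the first coordinate vector.

\smallskip\noindent\textit{(1) The kernel is not strictly decreasing.}
Then $p'=0$ on $[(c-\delta)/\sigma,(c+\delta)/\sigma]$ for some $c>\delta>0$.
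Take $\bx^{*}=c\,\mathbf{e}_{1}$, $\cS=\cube(\bx^{*};\delta)$, and any continuous $f:\cS\to J$ with unique maximizer $\bx^{*}$.
Since $k(\mathbf{0},\cdot)=0$ on $\cS$, the derivative vanishes for every $\theta$.

\smallskip\noindent\textit{(2) The kernel is strictly decreasing, but some ratio does not diverge.}
Then there are $a>b>\inf J$ in $J$, a constant $L$, and $\theta_{n}\to\infty$ with $g(\theta_{n},a)\le L\,g(\theta_{n},b)$.
By continuity of $p$, we can choose $\delta>0$ so small that
\begin{equation}\label{eq:delta}
L\,\big(p(0)-p(3\delta/\sigma)\big)<p(0)-p(1/\sigma).
\end{equation}
Set
\[
\cS=[-1,3\delta]\times[-\delta,\delta]^{d-1},\qquad
\bx^{*}=2\delta\,\mathbf{e}_{1},\qquad
f(\bx)=b+(a-b)\,e^{-\|\bx-\bx^{*}\|_{2}^{2}} .
\]
Then $\bx^{*}$ is the unique maximizer, $\cube(\bx^{*};\delta)\subset\cS$, and $1\le g(\theta_{n},f)/g(\theta_{n},b)\le L$ on $\cS$.
For $u<v$, the integral of $k(\mathbf{0},\cdot)$ over $[u,v]\times[-\delta,\delta]^{d-1}$ equals
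\[
\kappa\,\big(p(u/\sigma)-p(v/\sigma)\big),
\qquad
\kappa:=\frac1\sigma\Big(\int_{-\delta/\sigma}^{\delta/\sigma}p(z)\,dz\Big)^{d-1}>0 .
\]
We bound the normalized weight above by $L$ on $\{x_{1}\ge0\}$, where $k(\mathbf{0},\cdot)\ge0$, and below by $1$ on $\{x_{1}<0\}$, where $k(\mathbf{0},\cdot)\le0$.
Together with \eqref{eq:delta}, this gives, for every $n$,
\[
\frac{1}{g(\theta_{n},b)}\,\frac{\partial G_{\theta_{n},\sigma}(\mathbf{0})}{\partial\mu_{1}}
\le\kappa\Big[L\big(p(0)-p(3\delta/\sigma)\big)-\big(p(0)-p(1/\sigma)\big)\Big]<0 .
\]
In both cases (i) fails.
\end{proof}

\end{document}
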